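# Bivariate Matrix-valued Linear Regression: The Exact Sample Size for Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations are needed to identify the coefficients of the bilinear regression model $Y_t=A^*X_tB^*+E_t$, with predictors $X_t\in\mathbb R^{m\times q}$. Let $r$ and $s$ be the ranks of $A^*$ and $B^*$. For a generic design, the answer is $\lceil m/s+q/r\rceil$, apart from two explicit families in which it moves by one. The classification covers all dimensions and ranks. In particular, square invertible coefficients of a common size $d\ge2$ require exactly three observations, where the explicit estimators of Bettache require $d^2$. The same threshold decides whether least squares recovers the coefficients under small noise. When one factor is invertible, an optimization-free estimator attains it.

## 1 Introduction

When covariates and responses are both tables, it is natural to let one coefficient matrix act on rows and another on columns. This gives the *bivariate matrix-valued linear regression* (BMLR) model
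$$Y_t=A^*X_tB^*+E_t,\qquad t\in[T],\tag{1}$$
with $X_t\in\mathbb R^{m\times q}$, $A^*\in\mathbb R^{n\times m}$ and $B^*\in\mathbb R^{q\times p}$. The noise entries are independent $\mathcal N(0,\sigma^2)$ variables.

Bettache [1] showed that the coefficients can be recovered by explicit formulas when the predictors span $\mathbb R^{m\times q}$. This requires $T\ge mq$, which is already enough to fit an unstructured linear map. Yet the appeal of (1) is that it has only $nm+pq$ coefficients, while each observation supplies $np$ numbers. We find exactly how much this structure saves.

### 1.1 Context

Suppose that $A^*$ and $B^*$ have ranks $r,s\ge1$. In suitable bases, the noiseless model consists of $Trs$ equations in $rm+sq$ unknowns, one of which is lost to the rescaling $(cA^*,B^*/c)$. We set
$$\tau:=\frac ms+\frac qr,\qquad g:=Trs-rm-sq=rs\,(T-\tau).$$

Counting suggests that $g\ge0$ should suffice. However, the equations are far from generic, because each predictor is reused in $rs$ of them. A competitor that agrees with the truth on a subspace of the rows and a subspace of the columns satisfies many of them automatically. The count can also be wrong. For $r=m=s=q\ge2$ and $T=2$, it predicts uniqueness, but there is a continuum of solutions. We prove that this is the only case in which $g\ge0$ fails to suffice.

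### 1.2 Related works

**Estimation in bilinear models.** The model goes back to Hoff [2] and Ding and Cook [3]. Least squares, Kronecker factorization and regularized estimators for it, or for its autoregressive version, are studied in [4, 5, 6]. These works concern convergence rates rather than the minimal sample size.

**Exact thresholds for covariances.** Drton, Kuriki and Hoff [7] and Derksen and Makam [8] found exact sample sizes for maximum likelihood estimation of a Kronecker covariance. We give a counterpart for the regression coefficients.

**Known special cases.** When $r=m$ and $s=q$, the question is whether a generic tuple of matrices has only scalar endomorphisms. This was answered by Kac [9]. When $r=s=1$, the measurements are generic, and $m+q$ of them are known to suffice [10, 11]. We know of no earlier classification between these extremes.

**Tools.** We use King's notion of stability [12] and the count of subrepresentations found in Schofield [13] and Reineke [14]. One step uses Kalman's decomposition of a linear system [15]. The main new argument is that stability restricts the Jordan structure of any competing solution, by just enough to rescue the count.

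### 1.3 Summary of Contributions

**Exact threshold.** Theorem 2.2 gives the minimal sample size for every $(n,m,q,p,r,s)$. It includes the boundary case $g=-1$, where equations and free parameters are equal in number.

**Degrees of freedom.** Theorem 2.3 gives the rank of the Fisher information at every sample size.

**Noisy observations.** Theorems 3.1 and 3.2 give error bounds that hold down to the threshold.

## 2 Analysis at the population level

Write $X=(X_1,\dots,X_T)$ and $\Phi_X(A,B):=(AX_tB)_{t\in[T]}$. "Almost every" refers to Lebesgue measure on $\mathbb R^{Tmq}$.

**Definition 2.1.** The design $X$ *identifies* $(A^*,B^*)$ if every real pair $(A,B)$, of any ranks, with $\Phi_X(A,B)=\Phi_X(A^*,B^*)$ equals $(cA^*,B^*/c)$ for some $c\ne0$.

We call $T=2$, $r=m=s=q\ge2$ the *exceptional case*. Define
$$T^*:=\begin{cases}3&\text{if } r=m=s=q\ge2,\\[2pt] \left\lceil \dfrac ms+\dfrac qr\right\rceil&\text{if } r<m\text{ and }s<q,\\[8pt] \left\lceil \dfrac ms+\dfrac qr-\dfrac1{rs}\right\rceil&\text{otherwise.}\end{cases}$$

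**Theorem 2.2.** *Let $A^*$ and $B^*$ be any matrices of ranks $r,s\ge1$. Almost every design identifies $(A^*,B^*)$ if and only if $T\ge T^*$. More precisely:*

1. *If $g\ge0$, outside the exceptional case, almost every design identifies the pair.*
2. *If $g=-1$, and $r=m$ or $s=q$, almost every design identifies the pair.*
3. *If $g=-1$, $r<m$ and $s<q$, identification fails on a nonempty open set of designs.*
4. *If $g\le-2$, or in the exceptional case, identification fails for almost every design.*

The Fisher information in (1) has the same rank as the Jacobian of $\Phi_X$.

**Theorem 2.3.** *Let $n=r$ and $p=s$. Outside the exceptional case, for almost every design, the Jacobian of $\Phi_X$ at $(A^*,B^*)$ has rank $\min(Trs,\ rm+sq-1)$.*

Thus case 3 of Theorem 2.2 is a failure of global identification only. When one factor is invertible, recovery becomes linear algebra.

**Corollary 2.4.** *Let $B^*$ be invertible and $T\ge T^*$. For almost every design, the kernel of the linear map*
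$$\mathcal L(A,C):=\big(AX_t-(A^*X_tB^*)\,C\big)_{t\in[T]}$$
*is spanned by $(A^*,(B^*)^{-1})$.*

The model of [1] requires $A$ to be nonnegative with all row sums equal to one. This does more than fix the scale, but it saves at most one observation.

**Corollary 2.5.** *Let $A^*$ have positive entries and unit row sums. Let $T^*_+$ be the least $T$ for which almost every design determines $(A^*,B^*)$ within the model of [1]. Then*
$$T^*-1\le\Big\lceil\frac{m-1}s+\frac qr\Big\rceil\le T_+^*\le T^*.$$

## 3 Analysis at the sample level

### 3.1 Definition of the estimators

The least squares estimator $(\hat A,\hat B)$ minimizes $\sum_t\|Y_t-AX_tB\|_F^2$, without rank constraints.

When $B^*$ is invertible, Corollary 2.4 suggests an explicit alternative. Let $(\tilde A,\tilde C)$ be a unit vector minimizing the norm of
$$\hat{\mathcal L}(A,C):=(AX_t-Y_tC)_{t\in[T]}.$$
It is obtained from one singular value decomposition. The case of an invertible $A^*$ follows by transposition.

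### 3.2 Theoretical analysis

**Theorem 3.1.** *Let $T\ge T^*$. For almost every design there are $C_0,\epsilon_0>0$, depending on $(X,A^*,B^*)$, with the following property. If $u>0$ and $\sigma(\sqrt{Tnp}+u)\le\epsilon_0$, then with probability at least $1-e^{-u^2/2}$ a least squares estimator exists, and every such estimator satisfies*
$$\|\hat B^\top\otimes\hat A-(B^*)^\top\otimes A^*\|_F\le C_0\,\sigma\big(\sqrt{Tnp}+u\big).$$
*If $T<T^*$, then for a set of designs of positive measure, a pair with a different Kronecker product gives the data the same law for every $\sigma$.*

**Theorem 3.2.** *In the setting of Corollary 2.4, let $\gamma>0$ be the smallest nonzero singular value of $\mathcal L$. For $u>0$, with probability at least $1-e^{-u^2/2}$, the angle $\vartheta$ between $(\tilde A,\tilde C)$ and $(A^*,(B^*)^{-1})$ satisfies*
$$\sin\vartheta\le\frac{2\sigma(\sqrt{Tn}+\sqrt p+u)}{\gamma}.$$

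## 4 Numerical values

The table evaluates the threshold. Its first row has the dimensions of the image experiment in [1].

| $(m,q)$ | $(r,s)$ | $mq$ | $T^*$ |
|---|---|---|---|
| $(32,32)$ | $(32,32)$ | 1024 | 3 |
| $(33,32)$ | $(33,32)$ | 1056 | 2 |
| $(100,20)$ | $(100,20)$ | 2000 | 6 |
| $(32,32)$ | $(8,8)$ | 1024 | 8 |
| $(32,32)$ | $(1,1)$ | 1024 | 64 |

### Conclusion

The sample size needed for BMLR is governed by two ratios, $m/s$ and $q/r$. It stays bounded when the dimensions and ranks grow in proportion. Two questions are left open: how $C_0$, $\epsilon_0$ and $\gamma$ depend on the dimensions at the threshold, and whether the threshold can be reached in polynomial time when $r<m$ and $s<q$.

## A On the Assumptions

Statements about almost every design hold with probability one whenever $(X_1,\dots,X_T)$ has a joint density. The predictors need not be independent, isotropic or orthogonal. The pair $(A^*,B^*)$ is arbitrary, but it is fixed before the design is drawn: the excluded null set depends on it. Gaussian noise is used only through the tail bounds (F4) of Appendix C.

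## B Proofs

### B.1 Proofs of Section 2

We work over $\mathbb C$ unless stated otherwise. *Generic* means "on a nonempty Zariski-open set". Such a set of designs contains almost every real design. The standard facts (F1)–(F4) are stated in Appendix C.

Put $a=m-r$ and $b=q-s$. Transposing the model exchanges $(m,r,a)$ with $(q,s,b)$, so every statement below has a transposed version.

**Reduction.** After real changes of bases, $A^*$ and $B^*$ are obtained by padding
$$A:=(I_r\ \ 0)\in\mathbb R^{r\times m},\qquad B:=(I_s\ \ 0)^\top\in\mathbb R^{q\times s}$$
with zero rows and zero columns, respectively. A competitor for $(A,B)$ gives one for $(A^*,B^*)$ by padding.

Conversely, suppose that $g\ge-1$ and that $(A,B)$ is identified. Then the first $r$ rows and first $s$ columns of any competitor for $(A^*,B^*)$ are $cA$ and $B/c$. Since $Ts\ge m$, the matrix $(X_1B,\dots,X_TB)$ generically has rank $m$, so the remaining rows vanish. The remaining columns vanish likewise. We may therefore take $(A^*,B^*)=(A,B)$.

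We study two systems in the unknown $(A',B')$:
$$\text{(S)}\quad A'X_tB'=AX_tB,\qquad\qquad\text{(L)}\quad A'X_tB=AX_tB',\qquad t\in[T].$$
System (L) says that $(A',-B')$ lies in the kernel of the Jacobian. For (S), put $\lambda^\dagger=1/\lambda$, with $\lambda\ne0$. For (L), put $\lambda^\dagger=\lambda$. The solutions $(\lambda A,\lambda^\dagger B)$ are called *trivial*.

#### Generic designs expand subspaces

For subspaces $V\subset\mathbb C^s$ and $U\subset\mathbb C^r$, let
$$\mathsf PV=\sum_tX_tBV\subset\mathbb C^m,\qquad \mathsf QU=\sum_tX_t^\top A^\top U\subset\mathbb C^q.$$
Call $X$ *stable* if $\dim\mathsf PV\ge\frac ms\dim V$ and $\dim\mathsf QU\ge\frac qr\dim U$ for all subspaces, with strict inequality for proper nonzero ones.

**Lemma B.1.**

1. *For generic $X$ and every $V$, the numbers $N=\dim V$ and $K=\dim\mathsf PV$ satisfy*
$$TN(m-K)\le N(s-N)+K(m-K).\tag{2}$$
2. *If $g\ge-1$, outside the exceptional case, a generic $X$ is stable.*
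3. *If $g=-1$ and $a,b\ge1$, the designs that are not stable have codimension at least two.*

*Proof.* Put $x=m-K$. Mapping a given $N$-dimensional space into a given $K$-dimensional space imposes $TNx$ independent linear conditions on $X$. As the two spaces vary, these designs fill a closed set of codimension at least
$$\chi=TNx-N(s-N)-Kx.$$
This proves part 1.

If $\mathsf P$ violates stability, it does so with $N,x\ge1$ and
$$d:=mN-sK=sx-m(s-N)\ge0.$$
Set $\theta=m^2+s^2-Tms$. Direct expansion gives
$$ms\,\chi=d(mx+sN)-\theta Nx,\qquad r\theta=-gm-s(mb+as).\tag{3}$$
For $g\ge-1$ we get $r\theta\le m-a=r$, so $\theta\le1$. If $d\ge1$, then $\chi>0$, because $mx+sN\ge x^2+N^2>Nx$.

If $d=0$, then $N<s$, so $\gcd(m,s)>1$. This gcd divides $g$, hence $g\ge0$ and $\theta\le0$. Equality would force $a=b=0$ and $T=m/s+s/m$. As $T$ is an integer, this is the exceptional case. So $\theta<0$, and again $\chi>0$. With the transposed argument, part 2 follows.

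In part 3 we have $d\ge1$. Also $r\theta\le m(1-s)-s^2<r(1-s)$, so $\theta\le-s$. If $N<s$, then
$$ms\chi\ge mx+sNx>m+mN(s-N)\ge ms.$$
If $N=s$, then $d\ge s$, and (3) again gives $ms\chi>ms$. Thus $\chi\ge2$. ∎

#### The type of a competitor

Fix one of the two systems and a pair $(A',B')$. Let $\mathcal U\subset\mathbb C^r$ and $\mathcal V\subset\mathbb C^s$ be the largest subspaces with $A'^\top\mathcal U\subset A^\top\mathcal U$ and $B'\mathcal V\subset B\mathcal V$. Since $A^\top$ and $B$ are injective, the relations
$$A'^\top u=A^\top Fu,\qquad B'v=BHv$$
define endomorphisms $F$ of $\mathcal U$ and $H$ of $\mathcal V$.

Call $\lambda$ *matched* if it is an eigenvalue of $F$ and $\lambda^\dagger$ is an eigenvalue of $H$. For such $\lambda$, put
$$U_j=\ker(F-\lambda)^j,\qquad V_j=\ker(H-\lambda^\dagger)^j,\qquad M_j=\dim U_j,\qquad N_j=\dim V_j.$$
The increments $\mu_j=M_j-M_{j-1}$ and $\nu_j=N_j-N_{j-1}$ are nonincreasing. Define
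$$k_\lambda=\sum_j\mu_j,\qquad h_\lambda=\sum_j\mu_j\nu_j,\qquad c_\lambda=\sum_j\big[\mu_j(\mu_j+a)+\nu_j(\nu_j+b)\big].$$
Note that $\sum_\lambda h_\lambda\le rs$.

The *type* of $(A',B')$ is the list of the sequences $(\mu,\nu)$ over all matched $\lambda$, without the values of $\lambda$. It may be empty, and there are finitely many types. The *excess* of a type is
$$w=\sum_\lambda w_\lambda,\qquad w_\lambda=Th_\lambda-c_\lambda+1.$$

**Lemma B.2.** *The triples $(A',B',X)$ that solve the system, with $(A',B')$ of a given type, form a constructible set of dimension at most $Tmq-g+w$.*

*Proof.* Constructibility follows from (F1). We first count the pairs. Each matched eigenvalue contributes one parameter. Let $U$ be the sum of the matched generalized eigenspaces of $F$, and let $k=\dim U$. Then $A'$ is determined by $U$, by $F|_U$, and by the values of $A'^\top$ on a complement of $U$. By (F2), this takes
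$$k(r-k)+\Big(k^2-\sum_{\lambda,j}\mu_j^2\Big)+m(r-k)=rm-\sum_{\lambda,j}\mu_j(\mu_j+a)$$
parameters. Counting $B'$ in the same way, the pairs have dimension at most $rm+sq-\sum_\lambda(c_\lambda-1)$.

Next we count the designs for a fixed pair. A linear relation among the $rs$ equations on one predictor is a matrix $Z\in\mathbb C^{r\times s}$ with
$$A'^\top ZB'^\top=A^\top ZB^\top\ \text{ for (S)},\qquad A'^\top ZB^\top=A^\top ZB'^\top\ \text{ for (L)}.$$
Let $U'$ be the column space of $Z$. For (L), the identity gives $A'^\top U'\subset A^\top U'$. For (S), it gives $A^\top U'\subset A'^\top U'$, and equality follows by dimension. In both cases $U'\subset\mathcal U$. Similarly, the row space of $Z$ lies in $\mathcal V$.

Hence $Z\in\mathcal U\otimes\mathcal V$ is killed by $F\otimes H-I$ for (S), or by $F\otimes I-I\otimes H$ for (L). By (F2), there are at most $\sum_\lambda h_\lambda$ independent relations. The designs therefore have dimension at most $Tmq-T(rs-\sum_\lambda h_\lambda)$. Add the two counts. ∎

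Some nontrivial types have $w>g$, so Lemma B.2 alone does not prove the theorem. The next two lemmas show that a generic design admits no solution of such a type when $g\ge0$.

**Lemma B.3.** *Let $(A',B')$ be a solution and let $\lambda$ be matched. Put $K_j=\dim\mathsf PV_j$ and $L_j=\dim\mathsf QU_j$. Then*
$$K_j\le M_j+ja,\qquad L_j\le N_j+jb.$$
*If $\lambda'\neq\lambda$ is also matched, then $m-K_j\ge k_{\lambda'}$ and $q-L_j\ge1$.*

*Proof.* On the generalized $\lambda^\dagger$-eigenspace of $H$, put $G=H^{-1}$ for (S) and $G=H$ for (L). Then $V_j=\ker(G-\lambda)^j$, and both systems give
$$A'X_tBv=AX_tBGv.\tag{4}$$
For $v\in V_j$, the vectors $x_i=X_tB(G-\lambda)^{j-i}v$ therefore satisfy
$$(A'-\lambda A)x_i=Ax_{i-1}\quad(1\le i\le j),\qquad x_0=0.$$

This system has $jm$ unknowns and $jr$ equations, and it does not depend on $t$ or $v$. A relation among its equations is a sequence $u_1,\dots,u_j$ with $(A'-\lambda A)^\top u_i=A^\top u_{i+1}$ and $u_{j+1}=0$. These are exactly the sequences $u_i=(F-\lambda)^{i-1}u_1$ with $u_1\in U_j$. So the solution space has dimension $ja+M_j$. Its projection on $x_j$ contains $\mathsf PV_j$, which bounds $K_j$.

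Now let $u$ lie in the generalized $\lambda'$-eigenspace of $F$. By (4), the form $y(u,v)=u^\top AX_tBv$ satisfies $y(Fu,v)=y(u,Gv)$. The two spectra are disjoint, so $y=0$. Thus $\mathsf PV_j$ is annihilated by a space of dimension $k_{\lambda'}$. The claims on $L_j$ follow by transposition. ∎

Fix a matched $\lambda$, and let $J$ be the last index with $\mu_J\nu_J>0$. Put $\Delta\mu_j=\mu_j-\mu_{j+1}$ for $j<J$ and $\Delta\mu_J=\mu_J$, and define $\Delta\nu_j$ likewise. These numbers are nonnegative. Summation by parts over $j\le J$ gives
$$h_\lambda=\sum_j\Delta\mu_jN_j=\sum_j\Delta\nu_jM_j,\qquad c_\lambda\ge\sum_j\big[\Delta\mu_j(M_j+ja)+\Delta\nu_j(N_j+jb)\big].\tag{5}$$
By Lemma B.3, every solution therefore satisfies
$$c_\lambda\ge(\alpha+\beta)h_\lambda,\qquad\text{where }\ \alpha=\min_{1\le j\le J}\frac{K_j}{N_j},\quad\beta=\min_{1\le j\le J}\frac{L_j}{M_j}.\tag{6}$$

**Lemma B.4.** *Let $a+b\ge1$, let $X$ be stable, and let $(A',B')$ be a nontrivial solution.*

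1. *Every matched $\lambda$ satisfies $c_\lambda>\tau h_\lambda$.*
2. *If $a,b\ge1$, every matched $\lambda$ satisfies $c_\lambda\ge\tau h_\lambda+1$.*
3. *If $X$ satisfies (2) and its transposed version, at most one matched $\lambda$ has $w_\lambda>0$.*

*Proof.* Consider the integers
$$d_j=s(M_j+ja)-mN_j,\qquad d_j'=r(N_j+jb)-qM_j.$$
By stability and Lemma B.3, they are nonnegative. Moreover, $d_j\ge1$ if $N_j<s$, and $d'_j\ge1$ if $M_j<r$. Keeping only the term $j=J$ in (5) gives
$$c_\lambda-\tau h_\lambda\ge\frac{\mu_Jd_J}s+\frac{\nu_Jd_J'}r,\qquad d_J+d'_J=a(Js-N_J)+b(Jr-M_J).\tag{7}$$

*Part 1.* If $d_J=d'_J=0$, then $N_J=s$ and $M_J=r$. The identity in (7) then forces $J=1$, so the solution is trivial.

*Part 2.* By symmetry, assume $r\ge s$. If $J\ge2$, then $d_J+d'_J\ge r+s$, and (7) concludes.

If $J=1$, then $\nu_1<s$. Otherwise $d_1\ge0$ would give $\mu_1=r$, and the solution would be trivial. Thus $d_1\ge1$ and $d_1+d_1'\ge1+r-\mu_1$. It follows that
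$$rs(c_\lambda-\tau h_\lambda)\ge\mu_1rd_1+sd_1'\ge\mu_1s+s(d_1+d_1'-1)\ge rs.$$

*Part 3.* Suppose that $w_\lambda>0$ and that $\lambda'\ne\lambda$ is matched. Then $c_\lambda\le Th_\lambda$, so $\alpha+\beta\le T$ by (6). Let $\alpha=K/N$ and $\beta=L/M$ attain the minima in (6), and put $x=m-K$ and $y=q-L$. Lemma B.3 gives $x\ge k_{\lambda'}\ge1$ and $y\ge1$. Stability then gives $\alpha>m/s$ and $\beta>q/r$, so $\alpha\beta>1$.

Inequality (2) gives $s\ge N+(T-\alpha)x\ge N+\beta x$. Likewise $r\ge M+\alpha y$. Since $m=\alpha N+x$ and $q=\beta M+y$,
$$a\le\alpha(N-y)-(M-x),\qquad b\le\beta(M-x)-(N-y).$$
Therefore $0<a+\alpha b\le(\alpha\beta-1)(M-x)$. We conclude that $k_\lambda\ge M>x\ge k_{\lambda'}$. This cannot also hold with $\lambda$ and $\lambda'$ exchanged. ∎

#### Proof of Theorem 2.2, cases 1 and 2

Let $g\ge-1$, exclude the exceptional case, and let $X$ be generic. In particular, $X$ is stable.

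*Suppose $a+b\ge1$ and $g\ge0$.* For a nontrivial solution, Lemma B.4 shows that at most one $w_\lambda$ is positive, and that
$$w_\lambda<(T-\tau)h_\lambda+1\le g+1.$$
Hence $w\le g$. By Lemma B.2 and (F1), each system has finitely many nontrivial solutions. Rescaling one of them would produce infinitely many, so there are none.

*Suppose $a+b\ge1$ and $g=-1$.* Now $c_\lambda>\tau h_\lambda>Th_\lambda$, so $w\le0$. The nontrivial solutions therefore have dimension at most one. The solutions of (L) form a vector space containing the trivial line, so (L) has no nontrivial solution.

*Suppose $a=b=0$.* We use the argument of Schur's lemma. Let $A'X_t=X_tB'$ for all $t$, and subtract a trivial solution to make $B'$ singular. If $B'\neq0$, apply stability to the inclusions
$$\mathsf P(\ker B')\subset\ker A',\qquad \mathsf P(\operatorname{im}B')\subset\operatorname{im}A'.$$
Adding the dimensions gives $m>m$. So $B'=0$, and then $A'=0$.

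We have shown that **(L) has only trivial solutions whenever $g\ge-1$, outside the exceptional case**. It remains to treat (S) when $ab=0$, say $b=0$. Then $B=I$. By stability, the matrices $AX_t$ have no common kernel, so in any solution of (S) the matrix $B'$ is invertible. The pair $(A',B'^{-1})$ solves (L), and is therefore trivial. ∎

#### Proof of Theorem 2.2, case 4

Let $g\le-2$. Let $\rho\le Trs$ be the largest rank of the Jacobian of $\Phi_X$, over all real designs and all real pairs. It is attained at some pair of ranks $(r,s)$. The group $GL_m\times GL_q$ acts transitively on such pairs, with a corresponding change of design. So the rank at $(A,B)$ equals $\rho$ for some $X$, hence for almost every $X$. By the constant rank theorem, the real solutions of (S) near $(A,B)$ form a manifold of dimension $rm+sq-\rho\ge2$. They are not all trivial.

In the exceptional case, the pairs $A'=I+cX_2X_1^{-1}$, $B'=(I+cX_1^{-1}X_2)^{-1}$ solve (S) for all small $c$. For generic $X$ and $c\ne0$, they are nontrivial. ∎

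#### Proof of Theorem 2.2, case 3

Let $g=-1$ and $a,b\ge1$. We construct a point where $\Phi_X$ folds over itself.

**Step 1: Good pairs.** Write $A'=(A_1\ \ A_2)$ and $B'=\binom{B_1}{B_2}$, with $A_1$ and $B_1$ square. Call $A'$ *good* if:

- (G1) no proper $A_1$-invariant subspace contains the columns of $A_2$;
- (G2) the only $C\in\mathbb C^{m\times r}$ with $A'C=ACA_1$ and $CA_2=0$ is $C=0$.

Call the pair good if $A'$ is good and $B'^\top$ satisfies the transposed conditions. Goodness is Zariski open. It is preserved by
$$(A',B')\mapsto(cA'+c'A,\ cB'+c'B),\qquad c\ne0.\tag{8}$$
Condition (G1) forces $\mathcal U=0$, so good pairs have empty type.

Good pairs exist. Take $A_1e_i=e_{i+a}$ and $A_2e_i=e_i$, where vectors of index above $r$ in $\mathbb C^r$ are read as zero. Then (G1) is clear. For (G2), move the last $a$ rows of $C$ to the top. The equations become $C_{ij}=C_{i+a,j+a}$ for $i,j\le r$, with $C_{ij}=0$ whenever $j\le a$ or $j>r$. An entry with $i\ge j$ reaches a zero by moving backwards along its diagonal. An entry with $i<j$ reaches one by moving forwards.

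**Step 2: A real design of corank one.** Modulo the trivial line, (L) is a square linear system of size $Trs$. Its determinant is a homogeneous polynomial in $X$ of positive degree, and we showed above that it is nonzero. Its zero set $\mathcal D$ therefore has dimension $Tmq-1$.

Each of the following sets of designs has dimension at most $Tmq-2$.

- *Designs that are not stable.* This is Lemma B.1.
- *Stable designs for which (L) has a nontrivial solution that is not good.* For a nonempty type, part 2 of Lemma B.4 gives $w\le-1$. For the empty type, not being good lowers the count in Lemma B.2 by at least one. So these triples have dimension at most $Tmq$. By (8), their nonempty fibres over the designs have dimension at least two.
- *Designs whose good solutions have dimension at least three.* This holds because the good triples have dimension $Tmq+1$.

Take a design in $\mathcal D$ outside these sets. Its solutions of (L) form a plane, spanned by $(A,B)$ and a good pair.

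The good triples form a vector bundle, defined over $\mathbb R$, on a Zariski-open subset of an affine space. Its real points are therefore Zariski dense. Having a solution space of dimension exactly two is an open condition on this bundle, and we have just seen that it can be met. Fix a **real** good triple $(A',B',X)$ that meets it.

Put $P_t=X_tB$ and $R_t=AX_t$, so that $AP_t=R_tB$ and $A'P_t=R_tB'$. The image of the map
$$D_0(\dot A,\dot B)=(\dot AP_t+R_t\dot B)_t$$
is a hyperplane. Write it as $\{(Z_t):\sum_t\operatorname{tr}(W_tZ_t)=0\}$, with $W_t\in\mathbb R^{s\times r}$. Up to scale, $W$ is the only nonzero solution of
$$\sum_tP_tW_t=0,\qquad\sum_tW_tR_t=0.\tag{9}$$

**Step 3: A nonzero transfer function.** We claim that for some $t$, the rational function
$$f_t(z)=B_2(z-B_1)^{-1}W_t(z-A_1)^{-1}A_2$$
is not identically zero.

Suppose that all $f_t$ vanish. Let $\mathcal R_t$ be the smallest subspace of $\mathbb R^r\oplus\mathbb R^s$ that contains the columns of $\binom{A_2}0$ and is invariant under
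$$\begin{pmatrix}A_1&0\\W_t&B_1\end{pmatrix}.$$
Expanding $f_t$ at infinity shows that $(0\ \ B_2)$ kills $\mathcal R_t$. By (G1), the space $\mathcal R_t$ projects onto $\mathbb R^r$. Its intersection with $\mathbb R^s$ is $B_1$-invariant and killed by $B_2$, so it is zero by the transposed (G1). Hence $\mathcal R_t$ is the graph of a matrix $S_t$, which satisfies
$$S_tA_2=0,\qquad B_2S_t=0,\qquad W_t=S_tA_1-B_1S_t.\tag{10}$$

Let $C=\sum_tP_tS_t$. Then $CA_2=0$. Moreover,
$$AP_tB_1S_t=R_tBB_1S_t=R_tB'S_t=A'P_tS_t,$$
and therefore $0=A\sum_tP_tW_t=ACA_1-A'C$. By (G2), $C=0$. The transposed argument gives $\sum_tS_tR_t=0$.

So $S$ solves (9), and $S=\kappa W$ for some $\kappa$, which is nonzero by (10). Now (10) reads $W_tA_2=0$ and $W_tA_1=(B_1+\kappa^{-1})W_t$. Thus $\ker W_t$ is $A_1$-invariant and contains the columns of $A_2$. By (G1), $W=0$, a contradiction.

**Step 4: The fold.** Choose $t_0$ and a real $z$, outside the spectra of $A_1$ and $B_1$, with $f_{t_0}(z)\neq0$. The matrices $A_0=A'-zA$ and $B_0=B'-zB$ have full rank, and $A_0P_t=R_tB_0$. Hence there is a real design $\tilde X$ with
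$$\tilde X_tB_0=P_t,\qquad A_0\tilde X_t=R_t.\tag{11}$$
Indeed, in suitable bases, (11) prescribes $s$ columns and $r$ rows that agree on their overlap.

Choose $\xi,\zeta$ with $\zeta^\top f_{t_0}(z)\xi\ne0$, and put
$$u=\binom{(z-A_1)^{-1}A_2\xi}{\xi},\qquad v^\top=\big(\zeta^\top B_2(z-B_1)^{-1},\ \zeta^\top\big).$$
Then $A_0u=0$, $v^\top B_0=0$ and $\operatorname{tr}(W_{t_0}Auv^\top B)\neq0$. Adding a multiple of $uv^\top$ to $\tilde X_{t_0}$ preserves (11). We may thus assume that $\omega:=(A\tilde X_tB)_t$ lies outside the image of $D_0$.

Let $\eta_\epsilon=(A_0+\epsilon A,\ B_0-\epsilon B)$. By (11),
$$\Phi_{\tilde X}(\eta_\epsilon)=\Phi_{\tilde X}(\eta_0)-\epsilon^2\omega=\Phi_{\tilde X}(\eta_{-\epsilon}).$$
The Jacobian at $\eta_\epsilon$ tends to $D_0$ as $\epsilon\to0$, and it maps $(A,-B)$ to $-2\epsilon\omega$. It is therefore surjective for all small $\epsilon\ne0$.

Fix such an $\epsilon$, small enough that $\eta_\epsilon$ has ranks $(r,s)$. By the implicit function theorem, every real $X'$ near $\tilde X$ admits a real pair $\eta'$ near $\eta_{-\epsilon}$ with $\Phi_{X'}(\eta')=\Phi_{X'}(\eta_\epsilon)$. Since $A_2\ne0$, the matrices $A_0\pm\epsilon A$ are not proportional. So $\eta'$ is not a rescaling of $\eta_\epsilon$. A real change of bases carries $\eta_\epsilon$ to $(A,B)$, and this open set of designs to another open set. ∎

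#### Proofs of Theorem 2.3 and of the corollaries

*Proof of Theorem 2.3.* For $g\ge-1$, the result is the statement on (L) proved above. Let $g\le-2$. We must show that the Jacobian is surjective. If $r^2+s^2>Trs$, this follows from (F3) applied to the tuple $(AX_tB)_t$.

Otherwise $T\ge r/s+s/r\ge r/q+s/m$. Consider any solution of (L) for a generic design, and any matched $\lambda$. If $\alpha=K/N<m/s$, then $(s-N)/(m-K)<s/m$, and (2) gives $\alpha>T-s/m$. Likewise, either $\beta\ge q/r$ or $\beta>T-r/q$. Since $\tau>T$ and $mq\ge rs$, all four combinations give $\alpha+\beta>T$.

By (6), $w\le0$. By Lemma B.2 and (F1), the solutions of (L) have dimension at most $-g$. So the Jacobian has rank $Trs$. ∎

*Proof of Corollary 2.4.* We may take $B^*=I$. If $\mathcal L(A',C)=0$, the last $n-r$ rows of $A'$ vanish, as in the reduction. The remaining equations are (L). ∎

*Proof of Corollary 2.5.* The upper bound follows from Theorem 2.2, since the row sums force $c=1$. The first inequality is immediate from the definition of $T^*$.

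For the middle inequality, factor $A^*=UA_0$ and $B^*=B_0V$, with $A_0\in\mathbb R^{r\times m}$ and $B_0\in\mathbb R^{q\times s}$. Note that $A_0\mathbf 1\neq0$. If $A'$ is near $A_0$ and $A'\mathbf 1=A_0\mathbf 1$, then $(UA',B'V)$ belongs to the model of [1]. These pairs $(A',B')$ have $r(m-1)+sq$ free parameters. The subgroup of $GL_m$ fixing $\mathbf 1$ acts transitively on the full-rank matrices $A'$ with $A'\mathbf 1=A_0\mathbf 1$. So the constant rank argument of case 4 applies. It gives a curve of solutions whenever $Trs<r(m-1)+sq$. ∎

### B.2 Proofs of Section 3

*Proof of Theorem 3.1.* The last assertion follows from Theorem 2.2. Let $T\ge T^*$, and first take $n=r$ and $p=s$.

Let $\mathcal C$ be the closed irreducible cone of complex Kronecker products $B'^\top\otimes A'$. Consider the morphism
$$\pi(X,\ B'^\top\otimes A')=(X,\ \Phi_X(A',B'))$$
on $\mathbb C^{Tmq}\times\mathcal C$. It is equivariant under $GL_m\times GL_q$, and the orbit of $B^\top\otimes A$ is dense in $\mathcal C$. Since cases 1 and 2 were proved over $\mathbb C$, the map $\pi$ is generically injective.

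By (F1), $\pi$ is an isomorphism over a nonempty open subset $\mathcal O$ of the closure of its image. Taking the union of its translates, we may assume that $\mathcal O$ is invariant. It then contains $\pi(X,B^\top\otimes A)$ for generic $X$. Near that point, the inverse of $\pi$ is given by rational functions without poles, so it is Lipschitz. Thus, for every pair whose misfit $\delta=\|\Phi_X(A',B')-\Phi_X(A,B)\|_F$ is small enough,
$$\|B'^\top\otimes A'-B^\top\otimes A\|_F=O(\delta).\tag{12}$$

For general $n$ and $p$, apply (12) to the first $r$ rows of $A'$ and the first $s$ columns of $B'$. After rescaling, they lie within $O(\delta)$ of $A$ and $B$. The full-rank linear equations used in the reduction then show that the other rows and columns are $O(\delta)$. So (12) holds in general, with $(A^*,B^*)$ in place of $(A,B)$.

Any pair that fits the data at least as well as the truth has $\delta\le2\|(E_t)_t\|_F$. When this is small, (12) shows that the Kronecker products of these pairs form a compact set. A minimizer therefore exists and satisfies (12). Conclude with (F4). ∎

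*Proof of Theorem 3.2.* Let $\delta$ be the operator norm of the $Tn\times p$ matrix obtained by stacking the $E_t$. Then $\|\hat{\mathcal L}-\mathcal L\|_{\rm op}\le\delta$. Let $v$ be a unit vector in $\ker\mathcal L$, and put $\tilde v=(\tilde A,\tilde C)$. Then
$$\gamma\sin\vartheta\le\|\mathcal L\tilde v\|\le\|\hat{\mathcal L}\tilde v\|+\delta\le\|\hat{\mathcal L}v\|+\delta\le2\delta.$$
Conclude with (F4). ∎

## C Standard facts

**(F1) Dimension theory** [16]. Images of constructible sets under morphisms are constructible. If the source has dimension $D$, the points whose fibre is nonempty of dimension at least $k$ form a set of dimension at most $D-k$. Conversely, $D$ is at most the dimension of the image plus the largest dimension of a fibre. A dominant, generically injective morphism of irreducible complex varieties is an isomorphism over a nonempty open subset of the target.

**(F2) Frobenius' formula** [17, Ch. VIII]. Let $\mu_j(\lambda)=\dim\ker(F-\lambda)^j-\dim\ker(F-\lambda)^{j-1}$, and define $\nu_j(\lambda)$ from $H$ in the same way. Then
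$$\dim\ker(F\otimes I-I\otimes H)=\sum_{\lambda,j}\mu_j(\lambda)\nu_j(\lambda),$$
$$\dim\ker(F\otimes H-I)=\sum_{\lambda\neq0,\,j}\mu_j(\lambda)\nu_j(1/\lambda).$$
The conjugacy class of a $k\times k$ matrix $F$ has dimension $k^2-\sum_{\lambda,j}\mu_j(\lambda)^2$.

**(F3) Dense orbits** (Kac [9]; see also [8]). If $r^2+s^2>Trs$, then $GL_r\times GL_s$ has a dense orbit on $T$-tuples of complex $r\times s$ matrices. Equivalently, $(C,C')\mapsto(CZ_t+Z_tC')_t$ is surjective for a generic tuple $(Z_t)$. This fact is used only for Theorem 2.3.

**(F4) Gaussian norms** [18]. Let $G$ be a $k\times l$ matrix with independent standard Gaussian entries. Each of the events $\|G\|_F>\sqrt{kl}+u$ and $\|G\|_{\rm op}>\sqrt k+\sqrt l+u$ has probability at most $e^{-u^2/2}$.
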